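\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{A short proof of convergence of Wasserstein policy optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wasserstein Policy Optimization (WPO) moves the action distribution at each state of a Markov decision process along a Wasserstein gradient flow.
\v{S}i\v{s}ka and Zhang showed that, with entropy regularisation, regular solutions of this flow converge linearly in value.
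We give a short proof of their theorem which has no distribution shift to control.
A convex change of variable bounds the optimality gap by a discounted sum along trajectories of the \emph{current} policy, and this is the sum that the flow dissipates.
Hence the gap decays exponentially at each state separately.
This implies their estimate for every initial distribution, and gives a positive rate without any coverage condition.
\end{abstract}

\maketitle

\section{Introduction}

Wasserstein Policy Optimization (WPO)~\cite{pfau} is a reinforcement learning method for continuous actions which transports actions along the gradient of the action-value function.
For an entropy-regularised Markov decision process (MDP), its continuous-time form is a system of Fokker--Planck equations, one for each state, coupled through the value function.
\v{S}i\v{s}ka and Zhang~\cite[Theorem 3.4]{SZ} proved that regular solutions converge linearly, by adapting the log-Sobolev method for mean-field Langevin dynamics~\cite{nitanda,chizat}.
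Zhu, Gao and Li~\cite{ZGL} independently proved linear convergence in the supremum norm, for a Gaussian reference measure.
They also treat general state spaces, well-posedness and time stepping, which we do not consider.

Both proofs meet the same obstacle.
The flow dissipates a discounted sum along trajectories of the current policy, whereas the usual bound on the optimality gap involves the states visited by the optimal policy.
Both discard every term of the dissipation but the first, and must then compare different states with one another.
In~\cite{SZ} this takes the performance difference lemma, an entropy sandwich and a change of measure to and from the optimal occupancy measure.
In~\cite{ZGL} it takes the contraction property of the soft Bellman operator and a supremum over states; the resulting factor $1-\gamma$ is removed near the optimum by a separate local analysis.
This suggests a question.

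\vspace{1ex}
\begin{center}
{\em Does the dissipation at a state control the optimality gap at that same state?}
\end{center}
\vspace{1ex}

It does, by a single chain of convexity inequalities (Proposition~\ref{prop:gap}).
Convergence then follows from a scalar differential inequality at each state, and takes the form
\[
V^{\pi_t}(s)-V^*(s)\le e^{-2\alpha\tau t}\big(V^{\pi_0}(s)-V^*(s)\big)\quad\text{for all } s \text{ and } t .
\]
Averaging over $s$ gives the theorem of~\cite{SZ}, and maximising over $s$ gives convergence in the supremum norm.

Proposition~\ref{prop:gap} is the new ingredient.
The use of energy dissipation, the proximal policy and the Holley--Stroock lemma follows~\cite{SZ,ZGL}.
Exponentiating the value function is familiar from linearly solvable MDPs~\cite{todorov}, and absorbing an error term by a convex change of unknown is familiar from equations with quadratic growth~\cite{kobylanski}.

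Section~\ref{sec:formulation} fixes the notation.
Section~\ref{sec:flow} contains the proof, followed by a discussion of the constant $\alpha$.
Appendix~\ref{app:classical} states the three classical facts that we quote.
Appendix~\ref{app:example} gives an example concerning $\alpha$, which the proof does not use.

\section{Problem formulation and key tools}
\label{sec:formulation}

\subsection{Entropy-regularised MDPs}

We work with a finite state space $S$, the action space $A=\R^d$, a transition kernel $P$, a bounded measurable cost $c$ and a discount factor $\gamma\in[0,1)$.
We also fix $\tau>0$ and a reference probability measure $\mu(da)=e^{-U(a)}da$.
The set $\Pi_\mu$ consists of the stationary Markov policies $\pi$ for which $\ln\frac{\dd\pi}{\dd\mu}$ is bounded on $S\times A$.
For functions $v$ on $S$ and $f$ on $S\times A$ we write
\[
Pv(s,a)=\sum_{s'\in S}v(s')P(s'|s,a),\qquad
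\pi(f)(s)=\int_A f(s,a)\,\pi(da|s),\qquad
P_\pi v=\pi(Pv).
\]
The relative entropy $\KL(\pi|\pi')=\pi(\ln\frac{\dd\pi}{\dd\pi'})$ is likewise a function of $s$.
Inequalities between functions are pointwise.
The matrix
\[
G_\pi:=(I-\gamma P_\pi)^{-1}=\sum_{n\ge0}\gamma^nP_\pi^n
\]
has non-negative entries, so it preserves inequalities.

For $\pi\in\Pi_\mu$ define
\[
V^\pi=G_\pi\big(\pi(c)+\tau\KL(\pi|\mu)\big),\qquad
Q^\pi=c+\gamma PV^\pi,\qquad
F^\pi=Q^\pi+\tau\ln\tfrac{\dd\pi}{\dd\mu}.
\]
All three functions are bounded, and the definition of $V^\pi$ rearranges to the Bellman equation
\begin{equation}\label{eq:bellman}
V^\pi=\pi(F^\pi).
\end{equation}
Let $V^*$ be the optimal value function and $Q^*=c+\gamma PV^*$.
By Theorem~\ref{thm:dpp}, the optimal policy is
\begin{equation}\label{eq:optimal}
\pi^*=e^{(V^*-Q^*)/\tau}\mu .
\end{equation}

For $\rho\in\mathcal P(S)$, viewed as a row vector, put $V^\pi(\rho)=\int_SV^\pi\,d\rho$ and $d^\pi_\rho=(1-\gamma)\rho\,G_\pi$.
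Then $d^\pi_\rho$ is a probability measure and $d^\pi_\rho\ge(1-\gamma)\rho$.
We denote by $\bar\kappa$ and $\underline\kappa$ the supremum and the infimum of the density of $\rho$ with respect to $d^{\pi^*}_\rho$.

\section{Wasserstein gradient flow}
\label{sec:flow}

Given a curve of policies $(\pi_t)_{t\ge0}$, write $V_t=V^{\pi_t}$ and $F_t=F^{\pi_t}$, and let $p_t(\cdot|s)$ be the Lebesgue density of $\pi_t(\cdot|s)$.
The WPO flow is
\begin{equation}\label{eq:flow}
\partial_tp_t=\nabla_a\cdot(p_t\nabla_aF_t),\qquad t>0,\qquad \pi_0\in\Pi_\mu\text{ given}.
\end{equation}

\subsection{Convergence analysis}

The proximal policy of $\pi\in\Pi_\mu$ is
\[
\Phi[\pi]:=\frac{e^{-Q^\pi/\tau}}{\mu(e^{-Q^\pi/\tau})}\,\mu .
\]
The upper bound in the entropy sandwich of~\cite{SZ} involves $G_{\pi^*}$.
We replace it by a bound involving $G_\pi$.

\begin{proposition}[On-policy bound for the optimality gap]\label{prop:gap}
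Let $\pi\in\Pi_\mu$ and let $M$ be a constant with $V^\pi-V^*\le\tau M$. Then
\[
V^\pi-V^*\le4e^M\tau\,G_\pi\KL(\pi|\Phi[\pi]).
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi[\pi]$, $R=\KL(\pi|\Phi)$, $w=(V^\pi-V^*)/\tau$ and $g=\gamma Pw=(Q^\pi-Q^*)/\tau$.
Both $w$ and $g$ take values in $[0,M]$.
By~\eqref{eq:bellman} we have $R=V^\pi/\tau+\ln\mu(e^{-Q^\pi/\tau})$, an identity also used in~\cite[Lemma 1]{ZGL}.
Together with~\eqref{eq:optimal} it gives
\begin{equation}\label{eq:tilt}
e^{g}\,\Phi=e^{w-R}\,\pi^*,\qquad\text{and so}\qquad\Phi(e^g)=e^{w-R}.
\end{equation}
Fix $L>e^M$ and let
\[
\psi(x)=\ln\frac{L-1}{L-e^x},\qquad x\le M .
\]
Then $\psi(0)=0$, and $\psi$ is convex because $\psi'(x)=e^x/(L-e^x)$ is increasing.
We have
\begin{equation}\label{eq:chain}
\gamma P_\pi\psi(w)
\ \ge\ \pi\big(\psi(g)\big)
\ \ge\ -\ln\Phi\big(e^{-\psi(g)}\big)-R
\ =\ \psi(w-R)-R
\ \ge\ \psi(w)-\big(1+\psi'(M)\big)R .
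\end{equation}
The first step is Jensen's inequality for $\psi$, with the missing mass $1-\gamma$ placed at $0$.
The second is Jensen's inequality for the exponential, since $\Phi(e^{-\psi(g)})=\pi\big(\exp(-\psi(g)-\ln\frac{\dd\pi}{\dd\Phi})\big)$.
The equality follows from~\eqref{eq:tilt}, because $e^{-\psi(x)}$ is an affine function of $e^x$.
The last step uses $R\ge0$ and $\psi'\le\psi'(M)$.

Thus $(I-\gamma P_\pi)\psi(w)\le(1+\psi'(M))R$.
Applying $G_\pi$ and using $\psi(w)\ge\psi'(0)w$ gives
\begin{equation}\label{eq:generalL}
w\le\frac{L(L-1)}{L-e^M}\,G_\pi R .
\end{equation}
Take $L=2e^M$.
\end{proof}

As in~\cite{SZ}, we take a regular solution of the flow as given.

\begin{assumption}\label{ass:solution}
The policies $\pi_t$ belong to $\Pi_\mu$, and $t\mapsto V_t$ is continuous on $[0,\infty)$.
For $t>0$, the density $p_t$ is $C^1$ in $t$, the function $F_t$ is $C^1$ in $a$, and~\eqref{eq:flow} holds, with the divergence taken classically or against test functions in $C^1_c(A)$.
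For each $s\in S$ and compact $J\subset(0,\infty)$, the function $\sup_{t\in J}|\partial_tp_t(\cdot|s)|$ is integrable on $A$.
\end{assumption}

The first sentence records conventions implicit in~\cite{SZ}, where $Q^\pi$ is defined for $\pi\in\Pi_\mu$ and $\partial_tV_t$ is integrated from time zero.
The rest is weaker than~\cite[Assumption 3.2]{SZ}, which asks for a classical solution with a Gaussian bound on $p_t$, $\partial_tp_t$ and $\nabla_ap_t$.\footnote{That bound is stated for all $t>0$. It has to be read away from $t=0$, since integrating it over $A$ gives $1\le Ct$. We use only its consequence for $\partial_tp_t$ on compact subsets of $(0,\infty)$.}

We do not need to differentiate $V_t$.
The upper left derivative $\partial_t^-u_t:=\limsup_{r\uparrow t}\frac{u_t-u_r}{t-r}$ is enough.

\begin{proposition}[Dissipation and a uniform log-Sobolev constant]\label{prop:dissipation}
Under Assumption~\ref{ass:solution},
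\begin{equation}\label{eq:dissipation}
\partial_t^-V_t\le-G_{\pi_t}\,\pi_t\big(|\nabla_aF_t|^2\big),\qquad t>0,
\end{equation}
and $V^*\le V_t\le V_0$.
If moreover $\mu$ satisfies the log-Sobolev inequality with constant $\alpha_\mu$, then
\begin{equation}\label{eq:lsi}
\KL(\pi_t|\Phi[\pi_t])\le\frac1{2\beta}\,\pi_t\Big(\big|\nabla_a\ln\tfrac{\dd\pi_t}{\dd\Phi[\pi_t]}\big|^2\Big)
=\frac{1}{2\beta\tau^2}\,\pi_t\big(|\nabla_aF_t|^2\big),\qquad t>0,
\end{equation}
with $\beta=\alpha_\mu e^{-\Omega/\tau}$, where $\Omega=\osc c+\gamma(\max V_0-\min V^*)$.
\end{proposition}

\begin{proof}
For $0<r<t$ we have $F_r=F_t-\gamma P(V_t-V_r)+\tau\ln\frac{\dd\pi_r}{\dd\pi_t}$.
Integrate this against $\pi_r$, use~\eqref{eq:bellman} and drop $\KL(\pi_r|\pi_t)\ge0$.
This gives $V_r\ge\pi_r(F_t)-\gamma P_{\pi_r}(V_t-V_r)$.
Since $V_t=\pi_t(F_t)$, it follows that
\[
V_t-V_r\le G_{\pi_r}\int_AF_t\,(p_t-p_r)\,da .
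\]
As $r\uparrow t$, dominated convergence gives $(p_t-p_r)/(t-r)\to\partial_tp_t$ in $L^1(A)$, and hence also $G_{\pi_r}\to G_{\pi_t}$.
Therefore $\partial_t^-V_t\le G_{\pi_t}\int_AF_t\,\partial_tp_t\,da$.

To integrate by parts, take the usual cutoffs $\chi_n\in C_c^\infty(A)$ with $0\le\chi_n\le1$, $\chi_n\to1$ and $|\nabla\chi_n|\le1/n$.
Testing~\eqref{eq:flow} with $\chi_n^2F_t$ and using $2xy\le x^2+y^2$ yields
\[
\int_A\chi_n^2F_t\,\partial_tp_t\,da\le-\big(1-\tfrac1n\big)\pi_t\big(\chi_n^2|\nabla_aF_t|^2\big)+\tfrac1n\|F_t\|_\infty^2 .
\]
Letting $n\to\infty$ and using Fatou's lemma proves~\eqref{eq:dissipation}.

By Lemma~\ref{lem:gronwall} we now have $V^*\le V_t\le V_0$, so $\osc Q^{\pi_t}\le\Omega$.
Lemma~\ref{lem:HS} then gives~\eqref{eq:lsi}.
The equality there holds because $F_t-\tau\ln\frac{\dd\pi_t}{\dd\Phi[\pi_t]}$ does not depend on $a$.
\end{proof}

\begin{theorem}\label{thm:main}
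Suppose that Assumption~\ref{ass:solution} holds and that $\mu$ satisfies the log-Sobolev inequality.
Let $\beta>0$ be any constant for which~\eqref{eq:lsi} holds, and put $M=\max_S(V^{\pi_0}-V^*)/\tau$ and $\alpha=\beta e^{-M}/4$.
Then for all $s\in S$ and $t\ge0$,
\begin{equation}\label{eq:statewise}
0\le V^{\pi_t}(s)-V^*(s)\le\big(V^{\pi_0}(s)-V^*(s)\big)e^{-2\alpha\tau t}.
\end{equation}
In particular, for every $\rho\in\mathcal P(S)$,
\begin{equation}\label{eq:SZ}
0\le V^{\pi_t}(\rho)-V^{*}(\rho)\le\bar\kappa\bigg(\int_S\big(V^{\pi_0}(s)-V^{*}(s)\big)\,d^{\pi^*}_\rho(ds)\bigg)e^{-2\underline\kappa\alpha\tau t}.
\end{equation}
\end{theorem}

\begin{proof}
Let $w_t=(V_t-V^*)/\tau$ and $R_t=\KL(\pi_t|\Phi[\pi_t])$.
Since $V^*\le V_t\le V_0$, we have $0\le w_t\le M$.
By~\eqref{eq:dissipation}, \eqref{eq:lsi} and Proposition~\ref{prop:gap},
\begin{equation}\label{eq:ode}
\partial_t^-w_t\le-2\beta\tau\,G_{\pi_t}R_t\le-2\alpha\tau\,w_t .
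\end{equation}
Lemma~\ref{lem:gronwall} gives~\eqref{eq:statewise}.
For~\eqref{eq:SZ}, integrate against $\rho$ and use $\rho\le\bar\kappa\,d^{\pi^*}_\rho$ and $\underline\kappa\le1$.
\end{proof}

Theorem 3.4 of~\cite{SZ}, read together with Proposition 3.3 there, asserts that there is $\alpha>0$ which is a log-Sobolev constant along the flow and for which~\eqref{eq:SZ} holds.
Since $\alpha\le\beta$, our $\alpha$ is such a constant, and the proof of that theorem is complete.
Note that~\eqref{eq:statewise} gives a positive rate even when $\underline\kappa=0$.

\subsection{The constant in the exponent}

Nothing in this subsection is needed for Theorem~\ref{thm:main}.
Its purpose is to show that no quantitative information from~\cite{SZ} has been lost.

If a log-Sobolev constant $\beta$ is fixed in advance, the argument of~\cite{SZ} gives~\eqref{eq:SZ} with $\alpha=(1-\gamma)\beta$.
The factor $1-\gamma$ comes from the entropy sandwich and is omitted there when the sandwich is applied, which is harmless if $\alpha$ may be decreased.
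Some decrease is unavoidable, because~\eqref{eq:SZ} can fail with $\alpha=\beta$; see Appendix~\ref{app:example}.
The next lemma recovers the constant $(1-\gamma)\beta$, by the averaging step of~\cite{SZ}.
It also shows that the undiminished exponent $2\beta\tau$ holds at every state, at the cost of a prefactor.

\begin{lemma}\label{lem:constants}
In the setting of Theorem~\ref{thm:main}, estimate~\eqref{eq:SZ} also holds with $(1-\gamma)\beta$ in place of $\alpha$.
Moreover,
\[
V^{\pi_t}-V^*\le\exp\big(16\sqrt M\,e^M\big)\,\big(V^{\pi_0}-V^*\big)\,e^{-2\beta\tau t},\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:tilt} and Jensen's inequality,
\[
G_{\pi_t}R_t\ge R_t=w_t+\ln\pi^*\big(e^{-\gamma Pw_t}\big)\ge(I-\gamma P_{\pi^*})w_t .
\]
Insert this into the first inequality of~\eqref{eq:ode} and integrate against $d^{\pi^*}_\rho$.
Since $d^{\pi^*}_\rho(I-\gamma P_{\pi^*})=(1-\gamma)\rho\ge(1-\gamma)\underline\kappa\,d^{\pi^*}_\rho$, the function $u_t=\int_Sw_t(s)\,d^{\pi^*}_\rho(ds)$ satisfies $\partial_t^-u_t\le-2(1-\gamma)\underline\kappa\beta\tau u_t$.
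Lemma~\ref{lem:gronwall} and $\rho\le\bar\kappa\,d^{\pi^*}_\rho$ give the first claim.

For the second claim we may assume $M>0$.
By~\eqref{eq:statewise}, inequality~\eqref{eq:generalL} applies to $\pi_t$ with $M_t=Me^{-2\alpha\tau t}$ in place of $M$.
Choose $L=1/(1-\sigma)$, where $\sigma=(1-e^{-M_t})^{1/2}\le\sqrt{M_t}$.
The constant in~\eqref{eq:generalL} is then $\frac{1+\sigma}{1-\sigma}$, whose reciprocal is at least $1-2\sigma$.
Hence
\[
\partial_t^-w_t\le-2\beta\tau\big(1-2\sqrt M\,e^{-\alpha\tau t}\big)w_t .
\]
Apply Lemma~\ref{lem:gronwall} and note that $\int_0^\infty4\beta\tau\sqrt M\,e^{-\alpha\tau t}\,dt=16\sqrt M\,e^M$.
\end{proof}

\section{Conclusion}

Among policies with a bounded optimality gap, the gap at a state is controlled by the discounted relative entropy to the proximal policy that the policy itself accumulates from that state.
The WPO flow dissipates at least a fixed multiple of this quantity.
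Regular solutions therefore converge linearly state by state, and the estimate of~\cite{SZ} follows by averaging.

\appendix

\section{Classical results}
\label{app:classical}

\begin{theorem}[Dynamic programming; see~\cite{kerimkulov}]\label{thm:dpp}
The optimal value function $V^*$, that is, the statewise infimum of the regularised discounted cost over all policies, is bounded and satisfies $V^*=-\tau\ln\mu(e^{-Q^*/\tau})$.
Formula~\eqref{eq:optimal} defines a policy $\pi^*\in\Pi_\mu$ with $V^{\pi^*}=V^*$.
\end{theorem}

A probability measure $m$ on $\R^d$ satisfies the log-Sobolev inequality with constant $\beta>0$ if
\[
\KL(m'|m)\le\frac1{2\beta}\int\big|\nabla\ln\tfrac{\dd m'}{\dd m}\big|^2\,dm'
\]
for every probability measure $m'$ such that $\ln\frac{\dd m'}{\dd m}$ is bounded and $C^1$.
We write $\osc f=\sup f-\inf f$.

\begin{lemma}[Holley--Stroock~\cite{HS}]\label{lem:HS}
If $m$ satisfies the log-Sobolev inequality with constant $\beta$ and $f$ is bounded and measurable, then $e^fm/m(e^f)$ satisfies it with constant $\beta e^{-\osc f}$.
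\end{lemma}

\begin{lemma}[Gr\"onwall]\label{lem:gronwall}
If $u,k:[0,\infty)\to\R$ are continuous and $\partial_t^-u_t\le-k_tu_t$ for all $t>0$, then $u_t\le u_0\exp(-\int_0^tk_r\,dr)$ for all $t\ge0$.
\end{lemma}

The last lemma is the usual monotonicity criterion for Dini derivatives, applied to $u_t\exp(\int_0^tk_r\,dr)$.

\section{The log-Sobolev constant cannot be used unchanged}
\label{app:example}

We show that~\eqref{eq:SZ} can fail if $\alpha$ is replaced by the constant $\beta$ of Proposition~\ref{prop:dissipation}.

\emph{The model.}
Take $d=1$, $\tau=1$, $c=0$, $\gamma\in(0,1)$ and $\mu=N(0,1)$, so that $\alpha_\mu=1$ by~\cite{gross}.
Let $S=\{0,1,2\}$.
From states $1$ and $2$ the chain moves to $0$.
From $0$ it moves to $1$ with probability $b(a)$ and to $2$ otherwise.
Here $b:\R\to[0,1]$ is smooth, non-decreasing and non-constant, and $b'$ has compact support.
Then $V^*=0$ and $\pi^*=\mu$.
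Let $\rho$ be the invariant law of $P_{\pi^*}$.
It has full support, $\rho(0)=\frac12$ and $d^{\pi^*}_\rho=\rho$, so $\bar\kappa=\underline\kappa=1$.

Let $h$ be a smooth truncation of the identity, with $h(0)=0$, $h'\in C_c^\infty(\R)$, $0\le h'\le1$ and $h'=1$ on $[-n,n]$.
For $\varepsilon>0$ start from
\[
\pi_0(\cdot|0)\propto e^{-\varepsilon h}\mu,\qquad\pi_0(\cdot|1)\propto e^{\varepsilon h}\mu,\qquad\pi_0(\cdot|2)=\mu .
\]

\emph{The solution.}
At states $1$ and $2$ the $Q$-function does not depend on $a$, so~\eqref{eq:flow} is the Ornstein--Uhlenbeck flow there.
Hence $V_t(1)-V_t(2)=k_t:=\KL(\pi_t|\mu)(1)$ is a known continuous function, and $Q^{\pi_t}(0,a)=\gamma V_t(2)+\gamma k_tb(a)$.
At state $0$, equation~\eqref{eq:flow} for $f=\frac{\dd\pi_t}{\dd\mu}$ is therefore linear:
\[
\partial_tf=f''+(\gamma k_tb'-a)f'+\gamma k_t(b''-ab')f .
\]
The derivative of the drift, the zeroth-order coefficient and the initial datum are bounded together with all their derivatives in $a$, and the initial datum is bounded away from zero.
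The Feynman--Kac formula thus gives a solution for which $f$, $1/f$, $f'$ and $f''$ are bounded and continuous on $[0,T]\times\R$ for every $T$.
The same holds at the other two states.
So Assumption~\ref{ass:solution} holds, and $V_t=G_{\pi_t}\KL(\pi_t|\mu)$ is $C^1$ on $[0,\infty)$.
Differentiating~\eqref{eq:bellman} and integrating by parts gives $\partial_tV_t=-G_{\pi_t}\pi_t(|\nabla_aF_t|^2)$ for all $t\ge0$.

\emph{The contradiction.}
Estimate~\eqref{eq:SZ} with $\alpha=\beta$ reads $V_t(\rho)\le e^{-2\beta t}V_0(\rho)$.
Differentiating at $t=0$, we see that it would force
\begin{equation}\label{eq:necessary}
\int_SH(s)\,d^{\pi_0}_\rho(ds)\ge0,\qquad H:=\pi_0\big(|\nabla_aF_0|^2\big)-2\beta\KL(\pi_0|\mu).
\end{equation}
Let $n\to\infty$ with $\varepsilon$ fixed.
By dominated convergence, the initial laws at states $0$ and $1$ tend to $N(-\varepsilon,1)$ and $N(\varepsilon,1)$, and both relative entropies tend to $\varepsilon^2/2$.
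In this limit $\beta=e^{-\gamma\max V_0}=1-O(\varepsilon^2)$.
Consequently $H(2)=0$, $H(1)=(1-\beta)\varepsilon^2=O(\varepsilon^4)$ and
\[
H(0)=\int_\R\Big(\tfrac12\gamma\varepsilon^2b'(a-\varepsilon)-\varepsilon\Big)^2\mu(da)-\beta\varepsilon^2=-\gamma\,\mu(b')\,\varepsilon^3+O(\varepsilon^4).
\]
Since $\mu(b')>0$ and $d^{\pi_0}_\rho(0)\ge(1-\gamma)/2$, inequality~\eqref{eq:necessary} fails once $\varepsilon$ is small and then $n$ is large.

\begin{thebibliography}{10}

\bibitem{chizat}
L.~Chizat, \emph{Mean-field Langevin dynamics: exponential convergence and annealing}, Trans. Mach. Learn. Res. (2022).

\bibitem{gross}
L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math., 97 (1975), pp.~1061--1083.

\bibitem{HS}
R.~Holley and D.~Stroock, \emph{Logarithmic Sobolev inequalities and stochastic Ising models}, J. Stat. Phys., 46 (1987), pp.~1159--1194.

\bibitem{kerimkulov}
B.~Kerimkulov, J.-M. Leahy, D.~\v{S}i\v{s}ka, {\L}.~Szpruch, and Y.~Zhang, \emph{A Fisher--Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces}, Found. Comput. Math. (2025); arXiv:2310.02951.

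\bibitem{kobylanski}
M.~Kobylanski, \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab., 28 (2000), pp.~558--602.

\bibitem{nitanda}
A.~Nitanda, D.~Wu, and T.~Suzuki, \emph{Convex analysis of the mean field Langevin dynamics}, in International Conference on Artificial Intelligence and Statistics, 2022.

\bibitem{pfau}
D.~Pfau et al., \emph{Wasserstein policy optimization}, in International Conference on Machine Learning, 2025.

\bibitem{SZ}
D.~\v{S}i\v{s}ka and Y.~Zhang, \emph{A note on convergence of Wasserstein policy optimization}, arXiv:2605.22622, 2026.

\bibitem{todorov}
E.~Todorov, \emph{Linearly-solvable Markov decision problems}, in Advances in Neural Information Processing Systems 19, 2006.

\bibitem{ZGL}
Z.~Zhu, R.~Gao, and S.~Li, \emph{Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning}, arXiv:2605.26078, 2026.

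\end{thebibliography}

\end{document}
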